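# A Sharp Bandwidth Threshold for Sample Moment Matching in High Dimensional Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing distorts the moments of a sample, and perturbing the data can repair the distortion only if the bandwidth is not too large. The largest such bandwidth $h_*$ is determined here for the Gaussian kernel in high dimension. The $n$ observations come from a normal distribution on $\mathbb R^d$ with identity covariance, or from a finite mixture of these with fixed weights. All mixed moments up to a fixed even order $k\ge4$ are to be matched exactly. If $d\to\infty$, $n/d^{k-1}\to\infty$, and the kernel centers and weights are both free, then $n(1-h_*^2)^k/d^{k-1}$ converges in probability to $1/(k!\,e_k^2)$, where $e_k$ is the ground state energy of the spherical $k$-spin glass. If $n/d^k\to\infty$, the same threshold is reached by moving the $n$ data points and keeping equal weights. The proof also gives the exact asymptotic volume radius of the set of nonnegative forms of degree $k$ with spherical mean one.

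KEY WORDS: Kernel density estimate, Exact moment matching, Maximal bandwidth, Spherical spin glass, Nonnegative polynomials

## 1 Introduction

This paper asks how much smoothing is compatible with exact moment matching. For a sample $X_1,\dots,X_n$ in $\mathbb R^d$, consider the perturbed kernel density estimate (KDE)

$$\hat f(x)=\frac1{nh^d}\sum_{i=1}^n\varphi\Big(\frac{x-\Phi(X_i)}h\Big),\tag{1}$$

where $\varphi$ is the standard normal density and $\Phi$ is a smooth map that may depend on the data. The usual KDE has $\Phi(x)=x$, and its moments differ from those of the sample. Efron and Tibshirani (1996) argued that restoring the moments permits a much wider window.

Jones (1991) restores the variance with an affine $\Phi$, which is possible until $h$ reaches the sample standard deviation. Hall and Presnell (1999) impose higher moments by reweighting the data. Maity and Sengupta, whose work is our starting point, take $\Phi$ to be a polynomial and match $k$ univariate moments to any order in $h$ as $h\to0$. They leave exact matching open and suggest a multivariate extension. They also report a breakdown in simulations, which eases as the sample grows and the bandwidth shrinks, and which their expansion does not explain.

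All these techniques produce the density of $Y=X'+h\epsilon$, where $\epsilon$ is standard normal and $X'$ is independent of $\epsilon$ with a law chosen from the data. Call $h$ *admissible* if some law of $X'$ gives

$$E\{p(Y)\mid X_1,\dots,X_n\}=\frac1n\sum_{i=1}^np(X_i)\quad\text{for every polynomial $p$ of degree at most } k.\tag{2}$$

Part of the normal noise can be absorbed into $X'$, so any bandwidth below an admissible one is admissible. Let $h_*$ be the supremum of the admissible bandwidths. Beyond $h_*$ every perturbation or reweighting technique fails.

For $d=1$, $h_*^2$ is Lindsay's (1989) estimate of the common variance of a normal mixture, and it is a root of a Hankel determinant. Wu and Yang (2020) bounded its error at the rate $n^{-1/k}$ for mixtures with $k/2$ components. Curto and di Dio (2021) study the same quantity for general moment sequences under the name heat distance. For $k\ge4$ and large $d$ the determinant criterion is unavailable, because nonnegative polynomials need not be sums of squares. We know of no earlier result on the size of $h_*$ in growing dimension.

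For even $k\ge4$, define

$$e_k^2=\min_{z>0}\frac{(k+z)\log(1+z)}z,\qquad \theta_k=\frac1{k!\,e_k^2}.\tag{3}$$

We show that, for finite normal mixtures with identity covariance and fixed weights,

$$1-h_*^2=(1+o_P(1))\,\big(\theta_k\,d^{k-1}/n\big)^{1/k}$$

as $d\to\infty$ and $n/d^{k-1}\to\infty$. When $n/d^k\to\infty$, the equal weight estimate (1) reaches this threshold.

The constant $e_k$ is the ground state energy of the spherical $k$-spin glass (Auffinger, Ben Arous and Černý, 2013; Chen and Sen, 2017). It enters because the sampling error of the $k$th moments is a random polynomial on the sphere, and testing (2) against that one polynomial gives a necessary condition. The main work is to show that this single condition is asymptotically sufficient. For this we use a smoothed form of Subag's (2017) second moment calculation for critical points. The argument also gives the sharp constant in the volume estimate for nonnegative forms, whose order was found by Blekherman (2006).

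Section 2 describes the construction and section 3 states the results. All proofs are collected in the Appendix.

## 2 Method

We work under the following assumption.

**(A)** The integer $k\ge4$ is even and fixed, $d\to\infty$, and $n/d^{k-1}\to\infty$. The observations are $X_i=m_{s_i}+\zeta_i$, with $\zeta_i$ independent and distributed as $\gamma=N(0,I_d)$. The labels $s_i$ are independent of each other and of the $\zeta_i$, and take a fixed number $M\ge1$ of values with fixed positive probabilities. The means $m_1,\dots,m_M$ are nonrandom, arbitrary, and may depend on $d$.

A common covariance $\Sigma$, with kernel $N(0,h^2\Sigma)$, reduces to (A) by a linear map. The letters $c,C$ denote positive constants that do not depend on $n$ or $d$, and $|\cdot|$ is the Euclidean norm of a vector or tensor.

We first write the moment equations for the sample $\zeta_1,\dots,\zeta_n$. Let $\mathcal P\subset L^2(\gamma)$ consist of the polynomials of degree at most $k$ with mean zero. Define $H(x)\in\mathcal P$ by $\langle H(x),q\rangle_\gamma=q(x)$ for $q\in\mathcal P$. For $0<h<1$ put $\rho=(1-h^2)^{1/2}$ and $X'=\rho Z$. If $q$ is in the Hermite space of degree $j$, then $Eq(\rho z+h\epsilon)=\rho^jq(z)$. Hence (2) becomes

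$$EH(Z)=T,\qquad\text{where }\ \langle T,q\rangle_\gamma=\frac{\rho^{-j}}n\sum_{i=1}^nq(\zeta_i)\ \text{ for such } q,\ 1\le j\le k.\tag{4}$$

Let $\mathcal H_j$ be the space of homogeneous harmonic polynomials of degree $j$. Its dimension is $D_j\sim d^j/j!$, and we write $D=D_k$. The space $\mathcal H_k$ lies in the Hermite space of degree $k$, with codimension $O(d^{k-2})$. Write $T=T_0+T_1$, where $T_0$ is the projection of $T$ on $\mathcal H_k$. Summing variances over an orthonormal basis gives

$$E\|T_1\|_\gamma^2\le \frac Cn\big(\rho^{-2k}d^{k-2}+\rho^{-2k+2}d^{k-1}\big).\tag{5}$$

If $n\rho^{2k}\ge c\,d^{k-1}$, the right side is at most $C\{d^{-1}+(d^{k-1}/n)^{1/k}\}$, which tends to zero.

The essential part is therefore $T_0$, which we study on the unit sphere. Let $\omega$ be the uniform law there, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\omega)$. Let $\Pi_j$ be the projection on $\mathcal H_j$ and $\Pi=\Pi_1+\dots+\Pi_k$. With $\beta^2=E|\zeta_1|^{2k}$, define $F\in\mathcal H_k$ by

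$$\langle F,q\rangle=\frac1{\beta\sqrt n}\sum_{i=1}^nq(\zeta_i),\qquad q\in\mathcal H_k.$$

Then $F$ has mean zero and identity covariance, and

$$\langle T_0,q\rangle_\gamma=\beta\rho^{-k}n^{-1/2}\langle F,q\rangle,\qquad q\in\mathcal H_k.\tag{6}$$

Put $\mathcal V=\mathcal H_1\oplus\dots\oplus\mathcal H_k$. Let $\mathcal K$ be the set of $b\in\mathcal V$ for which some probability measure $\nu$ on the sphere satisfies $\int q\,d\nu=\langle b,q\rangle$ for all $q\in\mathcal V$. It is compact and convex, with gauge

$$g(b)=\inf\{\lambda>0:b\in\lambda\mathcal K\}.$$

The support function of $\mathcal K$ is $\max q$, where maxima are always over the sphere. By hypercontractivity, $\max q\ge\frac12\int|q|\,d\omega\ge c\|q\|$ for $q\in\mathcal V$. Therefore

$$g(b)\le C\|b\|.\tag{7}$$

To estimate $g(F)$, we first replace $F$ by a standard Gaussian vector $W$ in $\mathcal H_k$. Write the kernel of $\Pi_j$ as $D_j\xi_j(x\cdot y)$, where $\xi_j$ is the Gegenbauer polynomial with $\xi_j(1)=1$. The field $G=W/\sqrt D$ has covariance $\xi(x\cdot y)$, where $\xi=\xi_k$. With $\kappa=\xi'(1)$ and $\nabla_S$ the spherical gradient,

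$$J(x)=\big(G(x),\ \kappa^{-1/2}\nabla_SG(x)\big)$$

is a standard normal vector of dimension $d$.

Fix $0<t<1$ and $0<u<e_k$, and put $v=(u\sqrt d,0,\dots,0)$. Let $L(x)$ be the likelihood ratio of $N(\sqrt t\,v,(1-t)I)$ to $N(0,I)$, evaluated at $J(x)$. This positive weight favors points where $G$ is large and nearly stationary. Mehler's formula gives its Wiener chaos expansion

$$L=\sum_{m\ge0}t^{m/2}L_m=1+u\sqrt{td}\;G+tL_2+L_{>2},\qquad L_m=\sum_{|\alpha|=m}\frac{\mathrm{He}_\alpha(v)\,\mathrm{He}_\alpha(J)}{\alpha!}.\tag{8}$$

The next lemma shows that the linear term dominates the low order moments of $L\,d\omega$. Write $\Gamma(r)=EL(x)L(y)$ when $x\cdot y=r$, and let $\pi$ be the law of $x\cdot y$ under $\omega\times\omega$.

**Lemma 1.** *Let $k\ge4$ be even and $d$ large.*

*(i) For each fixed $r_0>0$, $\int_{|r|\ge r_0}\Gamma\,d\pi\le e^{-cd}$.*

*(ii) For $1\le j\le k$, $E\|\Pi_jL_2\|^2\le Cd^{\,j/2-k+2}$ and $E\|\Pi_jL_{>2}\|^2\le Cd^{\,3-k}$.*

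Small remaining errors can be removed exactly.

**Lemma 2.** *There are $c_0,C_0>0$, depending only on $k$, with the following property. If $m\ge C_0d^k$, every $b\in\mathcal P$ with $\|b\|_\gamma<c_0$ equals $m^{-1}\sum_{i=1}^mH(z_i)$ for some $z_1,\dots,z_m\in\mathbb R^d$.*

The solution of (4) is built in three steps.

1. Use Lemma 1 to evaluate $g(W)$, and transfer the result to $g(F)$.
2. Represent a multiple of $F$ by a law on the sphere, and give it the radial distribution of $\gamma$. This produces $T_0$ with slightly less than the total mass.
3. Spend the remaining mass on $T_1$ and on any discretization error, using Lemma 2.

## 3 Results

### 3.1 The Largest Bandwidth

The definition of $\mathcal K$ implies $\|b\|^2\le g(b)\max b$ for every $b\in\mathcal V$. The following proposition says that this inequality is asymptotically an equality for $W$ and for $F$.

**Proposition 1.** *(i) For fixed even $k\ge4$, as $d\to\infty$,*

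$$E\max W\sim e_k\sqrt{dD},\qquad Eg(W)\sim e_k^{-1}\sqrt{D/d}.$$

*(ii) Under (A), the ratios $\max F/E\max W$, $\ g(F)/Eg(W)$ and $\|F\|^2/D$ tend to one in probability.*

This yields the main result.

**Theorem 1.** *Under (A),*

$$\frac{n\,(1-h_*^2)^k}{d^{k-1}}\longrightarrow\theta_k=\frac1{k!\,e_k^2}\quad\text{in probability.}$$

For four moments, $e_4\approx1.794$ and $1-h_*^2\approx0.337\,(d^3/n)^{1/4}$. For six moments, $e_6\approx1.959$ and $1-h_*^2\approx0.267\,(d^5/n)^{1/6}$. The limit does not depend on the means or weights of the mixture. If $h_*^2$ is viewed as the multivariate form of Lindsay's variance estimate, Theorem 1 gives its error to first order.

Matching moments through the odd order $k+1$ leaves $h_*$ unchanged. Indeed, for $h<h_*$ the law of $X'$ can be taken to have a positive density. Nonnegative polynomials have even degree, so the functional prescribed for $X'$ is strictly positive on every nonzero nonnegative polynomial of degree at most $k+1$. It is therefore an interior point of the moment cone of that order.

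When the observations greatly outnumber the moments, unequal weights give no first order advantage.

**Theorem 2.** *Assume (A) and $n/d^k\to\infty$, and let $h=h_d\in(0,1)$ be nonrandom.*

*(i) If $\liminf n(1-h^2)^k/d^{k-1}>\theta_k$, then with probability tending to one there is a smooth $\Phi$ for which (1) matches every sample moment of order at most $k$ exactly.*

*(ii) If $\limsup n(1-h^2)^k/d^{k-1}<\theta_k$, then with probability tending to one no such $\Phi$ exists.*

### 3.2 Nonnegative Polynomials

Moment problems are dual to nonnegative polynomials. Let

$$\mathcal B=\{p\in\mathcal H_2\oplus\mathcal H_4\oplus\dots\oplus\mathcal H_k:\ 1+p\ge0\text{ on the sphere}\}.$$

This is a translate of the set of nonnegative forms of degree $k$ with spherical mean one. Its volume radius is the radius of the $L^2(\omega)$ ball of the same dimension and volume. Blekherman (2006) showed that this radius has order $d^{-1/2}$, up to factors depending on $k$.

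**Theorem 3.** *For fixed even $k\ge4$, the volume radius of $\mathcal B$ is $(1+o(1))/(e_k\sqrt d)$ as $d\to\infty$.*

### 3.3 Conclusions and Other Issues

For normal mixtures, exact matching of $k$ moments allows the kernel to carry all of the within-component variance except a fraction $(\theta_kd^{k-1}/n)^{1/k}$. No choice of centers and weights does better to first order.

These are existence results. The map $\Phi$ in Theorem 2 need not be close to the identity or have low degree. We give no efficient algorithm for it and no bound on the integrated squared error of (1). It remains open whether equal weights reach the threshold when $d^{k-1}\ll n\lesssim d^k$, and how $h_*$ behaves when $n/d^{k-1}$ has a finite limit.

## References

Auffinger, A., Ben Arous, G. and Černý, J. (2013). Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.* 66, 165–201.

Blekherman, G. (2006). There are significantly more nonnegative polynomials than sums of squares. *Israel J. Math.* 153, 355–380.

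Bondarenko, A., Radchenko, D. and Viazovska, M. (2013). Optimal asymptotic bounds for spherical designs. *Ann. of Math.* 178, 443–452.

Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* 350, 129–173.

Curto, R. E. and di Dio, P. J. (2021). Time-dependent moments from the heat equation and a transport equation. arXiv:2108.03505.

Efron, B. and Tibshirani, R. (1996). Using specially designed exponential families for density estimation. *Ann. Statist.* 24, 2431–2461.

Hall, P. and Presnell, B. (1999). Density estimation under constraints. *J. Comput. Graph. Statist.* 8, 259–277.

Jones, M. C. (1991). On correcting for variance inflation in kernel density estimation. *Comput. Statist. Data Anal.* 11, 3–15.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* 17, 722–740.

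Maity, A. and Sengupta, D. A perturbation technique for sample moment matching in kernel density estimation. Manuscript.

Nourdin, I., Peccati, G. and Viens, F. (2014). Comparison inequalities on Wiener space. *Stochastic Process. Appl.* 124, 1566–1581.

Subag, E. (2017). The complexity of spherical $p$-spin models: a second moment approach. *Ann. Probab.* 45, 3385–3450.

Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.* 2018, 6254–6289.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.

## 4 Appendix

### A.1. Proof of Lemma 1.

We use two standard facts about the sphere. First, $\pi$ has density at most $C\sqrt d\,(1-r^2)^{(d-3)/2}$. Second, $\xi_j(r)=\sum_la_{jl}r^{j-2l}$ with $a_{j0}=1+O(d^{-1})$ and $a_{jl}=O(d^{-l})$. With $\delta=|r|+d^{-1/2}$, they give, for $0\le i\le j\le k$ and fixed $s\ge0$,

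$$|\xi_j^{(i)}(r)|\le C\delta^{j-i},\qquad\int\delta^se^{dr^2/5}\,d\pi\le Cd^{-s/2}.\tag{A1}$$

Let $x\cdot y=r\in(-1,1)$. Choose tangent frames whose first vectors point from $x$ toward $y$ and from $y$ toward $x$, and whose other vectors coincide. Differentiating $\xi(x\cdot y)$ shows that the cross covariance of $J(x)$ and $J(y)$ is $A=A_0\oplus\kappa^{-1}\xi'(r)I_{d-2}$, where

$$A_0=\begin{pmatrix}\xi(r)&\xi'(r)\sqrt{(1-r^2)/\kappa}\\[2pt] \xi'(r)\sqrt{(1-r^2)/\kappa}&\{\xi''(r)(1-r^2)-r\xi'(r)\}/\kappa\end{pmatrix}.$$

The matrix $A$ is symmetric and $\|A\|_{op}\le1$. Diagonalizing it and applying Mehler's formula in each coordinate gives

$$\Gamma(r)=\sum_{m\ge0}t^m\Gamma_m(r)=\det(I-t^2A^2)^{-1/2}\exp\{v^\top tA(I+tA)^{-1}v\},\tag{A2}$$

where $\Gamma_m(r)=EL_m(x)L_m(y)$.

*Proof of (i).* Replacing $\xi(r)$ by $r^k$ and $\kappa$ by $k$ changes the entries of $A$ by $O(1/d)$. As $t<1$ is fixed, this changes $\log\Gamma$ by $O(1)$, uniformly in $r$. After the replacement,

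$$(A_0)_{11}=r^k,\qquad\operatorname{tr}A_0=(k-1)r^{k-2}(1-r^2),\qquad\det A_0=-r^{2k-2}.$$

Hence $\Gamma(r)(1-r^2)^{(d-3)/2}\le Ce^{(d-3)\Psi(r)}$, where

$$\Psi=\tfrac12\log w+u^2Q,\qquad w=\frac{1-r^2}{1-t^2r^{2k-2}},\qquad Q=\frac{tr^k-t^2r^{2k-2}}{1-t^2r^{2k-2}+t(k-1)r^{k-2}(1-r^2)}.$$

At $t=1$ this is, up to an additive constant, the exponent studied by Subag (2017).

For $0<|r|<1$, both $w$ and $a=tr^{k-2}$ lie in $(0,1)$. Substitution gives

$$Q=\frac{a(1-w)}{(1+a)\{1+(k-1)aw\}}=\frac{\log(1/w)}{2\Lambda(a,w)},\qquad \Lambda(a,w)=\frac{(1+a)\{1+(k-1)aw\}}{2a}\cdot\frac{\log(1/w)}{1-w}.$$

We claim that $\Lambda\ge e_k^2$. Setting $w=1/(1+z)$ gives $\Lambda(1,w)=(k+z)\log(1+z)/z\ge e_k^2$. If $(k-1)w\le1$, then $\Lambda(\cdot,w)$ decreases on $(0,1]$, and the claim follows. If $(k-1)w>1$, the arithmetic–geometric mean inequality gives

$$\Lambda(a,w)\ge2\sqrt{k-1}\;\frac{\sqrt w\,\log(1/w)}{1-w}.$$

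The last fraction equals $s/\sinh s$ for $w=e^{-2s}$, so it increases with $w$. At $w=1/(k-1)$ the right side equals $\Lambda(1,w)\ge e_k^2$. This proves the claim.

It follows that $\Psi\le\frac12(1-u^2/e_k^2)\log w$. Since $w$ is bounded away from one on $|r|\ge r_0$, (i) holds.

*Proof of (ii).* By (A2), $\log\Gamma=\sum_{m\ge1}\ell_mt^m$, with

$$\ell_m=(-1)^{m-1}u^2d\,(A_0^m)_{11}+\mathbf 1\{m\text{ even}\}\,m^{-1}\operatorname{tr}A^m.$$

By (A1), $(A_0)_{11}=O(\delta^k)$ and $\|A_0\|_{op}=O(\delta^{k-2})$, while the first column of $A_0$ and the number $\xi'(r)$ are $O(\delta^{k-1})$. Since $d\delta^2\ge1$, we get $|\ell_m|\le d\delta^2\eta^m$ for all $m\ge1$, where $\eta=C\delta^{k-2}$.

On the complex circle $|t|=1/(11\eta)$, this gives $|\log\Gamma|\le d\delta^2/10\le(dr^2+1)/5$. Cauchy's estimate yields

$$|\Gamma_m(r)|\le2e^{dr^2/5}(11\eta)^m\quad\text{for all }m\text{ and }r.\tag{A3}$$

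Therefore, by (A1),

$$E\|\Pi_jL_2\|^2=D_j\int\xi_j\Gamma_2\,d\pi\le Cd^{\,j}\,d^{-j/2-(k-2)}.$$

Similarly, $E\|\Pi_jL_{>2}\|^2=D_j\int\xi_j\,(\Gamma-1-t\Gamma_1-t^2\Gamma_2)\,d\pi$. Choose $r_0$ so small that $11\eta\le1/2$ on $|r|\le r_0$ for large $d$. On that range, (A3) bounds the bracket by $Ce^{dr^2/5}\delta^{3(k-2)}$ in absolute value. The contribution is at most $Cd^{\,j/2-3(k-2)/2}\le Cd^{3-k}$. On $|r|>r_0$, the term $\Gamma$ contributes an exponentially small amount by (i), and so do the other three terms by (A3). ∎

### A.2. Proof of Lemma 2.

We adapt the topological argument of Bondarenko, Radchenko and Viazovska (2013). Draw $x_1,\dots,x_m$ independently from $\gamma$, and let $E_m$ denote their average. Put

$$\Delta=\sup_{q\in\mathcal P,\ \|q\|_\gamma\le1}\Big\{|E_mq|+\sum_{j=1}^k\big|E_m|\nabla^jq|-E_\gamma|\nabla^jq|\big|\Big\}.$$

We first show that $E\Delta\le C(d^k/m)^{1/2}$. The first term has expected supremum at most $(\dim\mathcal P/m)^{1/2}$. For the others, the Hermite expansion gives $E_\gamma|\nabla^jq|^2\le k^j\|q\|_\gamma^2$. Write $|\nabla^jq|$ as a constant multiple of $E_U|U\cdot\nabla^jq|$, with $U$ a standard Gaussian tensor. For fixed $U$, symmetrization and the contraction principle bound the expected supremum by

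$$4\Big\{m^{-1}\sum_lE_\gamma(U\cdot\nabla^jq_l)^2\Big\}^{1/2},$$

where $(q_l)$ is an orthonormal basis of $\mathcal P$. The average of this over $U$ is at most $4(k^j\dim\mathcal P/m)^{1/2}$, as required.

By the Poincaré inequality and hypercontractivity, there is $a>0$, depending only on $k$, such that $E_\gamma|\nabla q|\ge3a$ whenever $\|q\|_\gamma=1$. For $0<\eta\le1$ define the continuous maps

$$z_i(q)=x_i+\eta\,\frac{\nabla q(x_i)}{\max(a,|\nabla q(x_i)|)}.$$

If $\|q\|_\gamma=1$ and $\Delta\le1$, Taylor's formula gives

$$\frac1m\sum_iq(z_i(q))\ge-\Delta+\eta(2a-\Delta)-C\eta^2.$$

Fix $\eta$ with $C\eta\le a/2$. If $C_0$ is large, the $x_i$ can be fixed so that $\Delta\le\min(1,a\eta/4)$. The right side is then at least $c_0=a\eta$.

For $\|b\|_\gamma<c_0$, the map $q\mapsto m^{-1}\sum_iH(z_i(q))-b$ thus has positive inner product with $q$ on the unit sphere of $\mathcal P$. By Brouwer's theorem it vanishes somewhere in the unit ball. ∎

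### A.3. Proof of Proposition 1.

*Proof of (i).* Let $G_0$ be the centered Gaussian field on the sphere with covariance $(x\cdot y)^k$. We use the ground state formula (Auffinger, Ben Arous and Černý, 2013, in the form given by Chen and Sen, 2017):

$$\frac{E\max G_0}{\sqrt d}\to\frac{k+z}{\sqrt{k(1+z)}},\qquad\text{where $z>0$ is the unique solution of }\ \frac{1+z}{z^2}\log(1+z)-\frac1z=\frac1k.$$

The minimum in (3) is attained at an interior point, and this equation is its stationarity condition. Substitution shows that the limit is $e_k$.

The harmonic decomposition writes $G_0$ as $a_{k0}^{-1/2}G$ plus an independent centered field. Jensen's inequality then gives

$$E\max W\le(1+o(1))\,e_k\sqrt{dD}.\tag{A4}$$

Since $L>0$, we have $g(\Pi L)\le\int L\,d\omega$, and the right side has mean one. Apply $\Pi$ to (8), and use the subadditivity of $g$, (7) and Lemma 1(ii). This gives

$$u\sqrt{td/D}\;Eg(W)\le1+Eg(-\Pi_kL_2)+o(1).\tag{A5}$$

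For $k\ge6$ the middle term is also $o(1)$, by (7) and Lemma 1(ii).

For $k=4$, put $B(W)=-\Pi_4L_2$. Lemma 1(ii) gives $E\|B(W)\|^2\le C$. The map $B$ is an even polynomial of degree at most two, has mean zero, and commutes with the orthogonal group. Its constant term is an invariant element of $\mathcal H_4$, so it is zero.

Identify $\mathcal H_4$ isometrically with the traceless symmetric tensors of order four, and let $P$ be the orthogonal projection onto them. By the first fundamental theorem of invariant theory, an invariant trilinear form on these tensors is a combination of complete contractions. Tracelessness leaves only one, in which each pair of tensors shares two indices. Hence

$$B(W)=b_d\,P(W^2)$$

for a scalar $b_d$, where $W$ is squared as a $d^2\times d^2$ matrix.

Up to permutation of indices, the entries of $W$ with four distinct indices are independent $N(0,1/24)$ variables, independent of the other entries. For distinct $i,j,l,m$, the entry $P(W^2)_{ijlm}$ equals that of the symmetrization of $W^2$. It contains $\binom{d-4}2$ products $W_{ijab}W_{ablm}$ with six distinct indices. Each has coefficient $2/3$ and is orthogonal to all the other terms. Thus $E|P(W^2)|^2\ge cd^6$, and so $|b_d|\le Cd^{-3}$.

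Let $W'$ be an independent copy of $W$, and put $U=(W+W')/\sqrt2$ and $V=(W-W')/\sqrt2$. Then

$$B(W)-B(W')=b_d\,P(UV+VU).$$

Given $U$, this is a centered Gaussian vector with covariance at most $4b_d^2\|U\|_{op}^2I$. Also $E\|U\|_{op}\le2d$, because $U$ is a conditional expectation of a $d^2\times d^2$ matrix of independent standard normal variables. Two applications of Jensen's inequality give

$$Eg(B(W))\le Eg\big(B(W)-B(W')\big)\le4d\,|b_d|\,Eg(W)\le Cd^{-2}Eg(W).$$

Since $\sqrt{d/D}$ has order $d^{-3/2}$, this term can be absorbed into the left side of (A5).

In all cases, letting $d\to\infty$ and then $t\uparrow1$, $u\uparrow e_k$ gives

$$Eg(W)\le(1+o(1))\,e_k^{-1}\sqrt{D/d}.\tag{A6}$$

Finally, $\|W\|^2\le g(W)\max W$ and the Cauchy–Schwarz inequality give $Eg(W)\,E\max W\ge(E\|W\|)^2\sim D$. So (A4) and (A6) are both asymptotic equalities.

*Proof of (ii).* Define a random symmetric operator $\tau$ on $\mathcal H_k$ by

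$$\langle q,\tau q\rangle=\frac1{k\beta^2n}\sum_i|\nabla q(\zeta_i)|^2.$$

Every $q\in\mathcal H_k$ is an eigenfunction of the Ornstein–Uhlenbeck operator with eigenvalue $-k$. Gaussian integration by parts therefore gives $E\tau=I$ and

$$E\langle F,\nabla\psi(F)\rangle=E\operatorname{tr}\{\tau\nabla^2\psi(F)\}\tag{A7}$$

for smooth $\psi$ with bounded first and second derivatives.

We show that $E\|\tau-I\|_{op}\to0$. Put $N=D_{k-1}$. Let $V_i\in\mathbb R^N$ list the values at $\zeta_i$ of an $L^2(\gamma)$ orthonormal basis of $\mathcal H_{k-1}$, and let $S=n^{-1}\sum V_iV_i^\top$. The partial derivatives of $q$ lie in $\mathcal H_{k-1}$, so $\|\tau-I\|_{op}\le\|S-I\|_{op}$.

Tikhomirov (2018) proved the following for $n\ge2N$ independent copies of a centered isotropic vector whose one dimensional marginals have uniformly bounded eighth moments. With probability at least $1-1/N$,

$$\|S-I\|_{op}\le C\big\{n^{-1}\max_i|V_i|^2+(N/n)^{1/2}\big\},$$

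where $C$ depends only on the moment bound. Here that bound holds by hypercontractivity. Since $|V_i|^2=N|\zeta_i|^{2k-2}/E|\zeta_1|^{2k-2}$, we have $E\max_i|V_i|^2\le C(d+\log n)^{k-1}=o(n)$. Moreover $E\|S-I\|_{op}^2\le E|V_1|^4/n\le CN^2/n$. By Cauchy–Schwarz, the exceptional event contributes at most $C(N/n)^{1/2}$ to $E\|S-I\|_{op}$. Thus $E\|\tau-I\|_{op}\to0$.

Next we interpolate, as in Nourdin, Peccati and Viens (2014). Let $\phi\ge0$ be convex and positively homogeneous on $\mathcal H_k$, and put $\psi_s(b)=E\phi(b+\sqrt{1-s}\,W)$. By the heat equation and (A7), for $0<s<1$,

$$\frac d{ds}E\psi_s(\sqrt s\,F)=\tfrac12E\operatorname{tr}\{(\tau-I)\nabla^2\psi_s(\sqrt s\,F)\}.$$

The Hessian is positive semidefinite. Every subgradient $y$ of $\phi$ satisfies $\langle y,W\rangle\le\phi(W)$, so for every $b$,

$$\operatorname{tr}\nabla^2\psi_s(b)=\frac{E\langle\nabla\phi(b+\sqrt{1-s}\,W),W\rangle}{\sqrt{1-s}}\le\frac{E\phi(W)}{\sqrt{1-s}}.$$

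Integrating over $s$ gives

$$|E\phi(F)-E\phi(W)|\le E\|\tau-I\|_{op}\;E\phi(W)=o(E\phi(W)).$$

The Gaussian Poincaré inequality gives $\operatorname{Var}\phi(F)\le k\operatorname{Lip}(\phi)^2E\|\tau\|_{op}$. Take $\phi$ to be the maximum, the gauge $g$ and the norm in turn. Their Lipschitz constants are at most $\sqrt D$, $C$ and $1$. Their means at $W$ have orders $\sqrt{dD}$, $\sqrt{D/d}$ and $\sqrt D$. Chebyshev's inequality proves (ii). ∎

### A.4. Proof of Theorem 1.

We use below that $E|\zeta_1|^k/\beta\to1$.

*Sufficiency.* Suppose that $\liminf n\rho^{2k}/d^{k-1}>\theta_k$, and put $\lambda=\rho^{-k}n^{-1/2}\beta/E|\zeta_1|^k$. By Proposition 1 there is $\varepsilon\in(0,1/4)$ such that $g(\lambda F)\le1-2\varepsilon$ with probability tending to one. Work on this event, and take any $\alpha\in[1-2\varepsilon,1-\varepsilon]$.

Then $\lambda F/\alpha\in\mathcal K$. Let $\nu$ represent it, and let $\mu$ be the law of a vector with direction distributed as $\nu$ and an independent length distributed as $|\zeta_1|$. The orthogonal complement of $\mathcal H_k$ in $\mathcal P$ consists of sums of terms $|x|^{2l}q_j(x)$ with $q_j\in\mathcal H_j$ and $0\le j<k$. Each such term has the same integral under $\mu$ as under $\gamma$. Together with (6), this gives

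$$\alpha\int H\,d\mu=T_0.\tag{A8}$$

Let $n_s$ be the number of observations with label $s$. Let $T^{(s)}=T_0^{(s)}+T_1^{(s)}$ be computed as in (4) from their noise vectors alone, so that $T_0=\sum_s(n_s/n)T_0^{(s)}$. With probability tending to one, $n_s\ge cn$ for all $s$. Conditioning on the labels and using (5) gives $\|T_1^{(s)}\|_\gamma=o_P(1)$.

By Lemma 2, with probability tending to one, each $T_1^{(s)}/(1-\alpha)$ is the mean of $H$ under some law $\mu_s$. A vector $Z_s$ with law $\alpha\mu+(1-\alpha)\mu_s$ then satisfies

$$EH(Z_s)=T_0+T_1^{(s)}.\tag{A9}$$

Let $X'=m_s+\rho Z_s$ with probability $n_s/n$. To verify (2), take $p$ of degree at most $k$ and put $q_s(z)=Ep(m_s+\rho z+h\epsilon)$. By (4), the average of $p$ over the observations with label $s$ is $\int q_s\,d\gamma+\langle T^{(s)},q_s\rangle_\gamma$. By (A9), $Eq_s(Z_s)$ differs from this by $\langle T_0-T_0^{(s)},q_s\rangle_\gamma$.

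All the $q_s$ have the same terms of degree $k$, and $\mathcal H_k$ is orthogonal to polynomials of lower degree. So the difference equals $\langle T_0-T_0^{(s)},q_1\rangle_\gamma$. Its average with weights $n_s/n$ is zero, and $h$ is admissible.

*Necessity.* Suppose that $n\rho^{2k}/d^{k-1}\to\theta\in(0,\theta_k)$. Admissibility is preserved when the data are projected on a subspace of dimension $d-M$ orthogonal to all the means. Since $d-M\sim d$, we may assume $X_i=\zeta_i$.

If $Z$ solves (4), homogeneity of the polynomial $F$ gives $EF(Z)\le\max F\cdot E|Z|^k$, with expectations conditional on the data. By (6), the left side is $\beta\rho^{-k}n^{-1/2}\|F\|^2$. The polynomial $|x|^k-E|\zeta_1|^k$ is orthogonal to $\mathcal H_k$ and has $L^2(\gamma)$ norm at most $\beta$. Hence

$$E|Z|^k\le E|\zeta_1|^k+\beta\|T_1\|_\gamma=\beta(1+o_P(1)).$$

By Proposition 1, the existence of $Z$ therefore requires

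$$\rho^{-k}n^{-1/2}D\le(1+o_P(1))\,e_k\sqrt{dD},$$

that is, $n\rho^{2k}/d^{k-1}\ge\theta_k-o_P(1)$. The probability of this tends to zero.

The admissible bandwidths form an interval. Applying the two parts with $n\rho^{2k}/d^{k-1}$ equal to constants on either side of $\theta_k$ proves the theorem. ∎

### A.5. Proof of Theorem 2.

Part (ii) follows from the necessity part of A.4, since the admissible bandwidths form an interval.

For (i), it suffices to satisfy (A9) with $Z_s$ uniform on $n_s$ points. Put $n_s'=\lfloor(1-\varepsilon)n_s\rfloor$ and $\alpha=n_s'/n_s$, and take $\mu$ as in (A8). The function $\|H(x)\|_\gamma^2$ is rotation invariant, and $\mu$ has the radial law of $\gamma$. Thus $\int\|H\|_\gamma^2\,d\mu=\dim\mathcal P\le Cd^k$.

Independent sampling from $\mu$ therefore shows that there are points $z_1,\dots,z_{n_s'}$ with

$$\Big\|\frac1{n_s}\sum_{i\le n_s'}H(z_i)-T_0\Big\|_\gamma^2\le\frac{Cd^k}{n_s}.$$

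Since $n/d^k\to\infty$, the vector

$$b=\frac1{1-\alpha}\Big\{T_0+T_1^{(s)}-\frac1{n_s}\sum_{i\le n_s'}H(z_i)\Big\}$$

has norm $o_P(1)$. With probability tending to one we also have $n_s-n_s'\ge\varepsilon n_s\ge C_0d^k$. Lemma 2 then supplies $n_s-n_s'$ further points over which $H$ has average $b$. The $n_s$ points together satisfy (A9).

Doing this for every $s$ gives $n$ equally weighted centers of the form $m_s+\rho z_i$. The observations are almost surely distinct, so polynomial interpolation gives a smooth $\Phi$ sending them to these centers. ∎

### A.6. Proof of Theorem 3.

Let $\widetilde W=W+W_{<k}$ be a standard Gaussian vector in $\mathcal H_2\oplus\mathcal H_4\oplus\dots\oplus\mathcal H_k$, with $W$ its component in $\mathcal H_k$. Then $E\|\widetilde W\|\sim\sqrt D$.

The gauge of $\mathcal B$ at $p$ is $\max(-p)$. The support function of $\mathcal B$ at $b$ is at most $g(-b)$, because $\int p\,d\nu\ge-1$ for every $p\in\mathcal B$ and every probability measure $\nu$. Polar integration with Jensen's inequality gives the first bound below, and Urysohn's inequality gives the second:

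$$\frac{E\|\widetilde W\|}{E\max\widetilde W}\ \le\ \text{volume radius of }\mathcal B\ \le\ \frac{Eg(\widetilde W)}{E\|\widetilde W\|}.$$

By (7), $Eg(W_{<k})\le Cd^{(k-2)/2}=o(\sqrt{D/d})$. The sup norm of a polynomial of degree at most $k$ is at most twice its largest absolute value on a suitable net of $C^d$ points of the sphere. Hence $E\max W_{<k}\le Cd^{(k-1)/2}=o(\sqrt{dD})$.

By subadditivity and Proposition 1(i), the lower bound is at least $(1-o(1))/(e_k\sqrt d)$ and the upper bound is at most $(1+o(1))/(e_k\sqrt d)$. ∎
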